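# THE EXACT PRICE OF SPATIAL ADAPTATION AT ALMOST EVERY POINT OF A DENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block thresholding removes the logarithmic penalty from the integrated risk of adaptive curve estimators, but at a prescribed point the penalty is unavoidable. We study what must be paid at almost every point of a fixed density, and show that it depends on how fast smoothness changes along the curve. Suppose the density has pointwise Hölder smoothness $s(x)\in(0,N)$, and that $s$ varies by $O\{V(T)/T\}$ over distances $e^{-T}$. Here $V$ is nondecreasing, $V(T)/T$ is nonincreasing and $1\le V(T)\le T$. We construct one kernel estimator, depending only on $N$, whose mean squared error at almost every point of positive density is asymptotically at most an explicit constant times $(\ell_n/n)^{2s(x)/(2s(x)+1)}$, where
$$\ell_n=\log V(\log n)+\log\log\log n .$$
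If $V(T)$ is at least of order $(\log\log T)^4$, no estimator improves the rate or the constant near any noninteger smoothness. The price thus ranges from $\log\log\log n$ to $\log\log n$. The constant is governed by the detection boundary for sparse normal mixtures, and changes form at $s=1/6$.

*AMS subject classifications.* Primary 62G07; secondary 62G20.

*Key words and phrases.* Block thresholding, density estimation, exact constant, higher criticism, spatial adaptivity, variable smoothness.

## 1. Introduction

The classical aim of spatial adaptation is to do as well, at each point $x$, as a kernel estimator whose bandwidth is tuned to the smoothness of the curve at $x$. For smoothness $s$ the benchmark mean squared error is $n^{-\gamma}$, where $\gamma=2s/(2s+1)$. Term-by-term thresholding and the usual local bandwidth selectors achieve only $(n^{-1}\log n)^\gamma$.

Hall, Kerkyacharian and Picard (1998) traced the logarithm to decisions made on too little information, and removed it by pooling neighboring coefficients. Part of their motive was local: they wanted the amount of smoothing to follow slight changes of regularity along the curve. Their theorems, however, concern integrated risk. At a prescribed point the logarithm cannot be removed [Lepski (1990), Brown and Low (1996)].

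That lower bound uses a curve which changes with both the point and the sample size. It says nothing about most points of one given curve. We therefore fix a density $f$ and ask for the best mean squared error that can be guaranteed at almost every point.

The answer depends on how fast the smoothness varies. Suppose $f$ satisfies a Hölder condition at $x$ with exponent $s(x)<N$ and constant $L(x)$. Suppose also that $s$ oscillates by $O\{V(T)/T\}$ over distances $e^{-T}$, with $V$ as in the abstract. We construct an estimator, using no knowledge of $s$, $L$ or $V$, such that
$$
\limsup_{n\to\infty}\Big(\frac{n}{\log V(\log n)+\log\log\log n}\Big)^{\gamma}E\{\hat f_n(x)-f(x)\}^2\le C_{s(x)}\,f(x)^\gamma L(x)^{2(1-\gamma)}
$$
at almost every $x$ with $f(x)>0$. When $V(T)$ is at least of order $(\log\log T)^4$, we prove a matching lower bound, constant included, near every noninteger exponent. Smoothness that varies slowly costs a triple logarithm, and smoothness that varies freely costs a double logarithm.

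Two kinds of block information are used. The first is horizontal. Features at the noise level may be invisible one at a time and yet detectable as a group. The limit of such detection is the boundary of Ingster (1997) and Donoho and Jin (2004), and it determines $C_s$. The second is vertical. A feature seen clearly at a coarser scale shows that $f$ is not very smooth at $x$, and so permits a low threshold at finer scales. This limits the number of occasions on which a point can be taken by surprise, and it determines the rate.

Among earlier results, Lepski and Spokoiny (1997) found exact constants for adaptation at one point, and Butucea (2001) did so for densities. Cai (1999) and Chicken and Cai (2005) showed that block rules can combine the exact integrated rate with the pointwise rate $(n^{-1}\log n)^\gamma$. Cai and Low (2005) connected the two criteria by averaging risk over shrinking neighborhoods. Local bounds for curves of inhomogeneous smoothness were obtained by Lepski, Mammen and Spokoiny (1997), Gach, Nickl and Spokoiny (2013), Ročková and Rousseau (2021) and Chatterjee, Goswami and Mukherjee (2024). These hold at every point, or uniformly, and carry the factor $\log n$.

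We use several existing ideas. The estimator is a soft-threshold form of Lepski's method, and its blocks are formed from differences of kernel estimators, as in Hall, Kerkyacharian and Picard (1998). The horizontal test is a bias-corrected version of higher criticism. The kernels come from optimal recovery [Sacks and Ylvisaker (1981), Donoho (1994)].

Section 2 constructs the estimator, and Section 3 defines the smoothness conditions and constants. The results are stated and discussed in Section 4 and proved in Section 5.

## 2. Thresholds chosen by blocks

**2.1. Summary.** We define a family of estimators indexed by an accuracy $\eta$ and a finite set $\mathcal K$ of kernels. It is convenient to do so for Poisson samples. Section 5.6 returns to a sample of fixed size and lets $\eta$ tend to zero.

**2.2. Kernel estimators and their differences.** Fix an integer $N\ge1$. A *kernel* is a compactly supported $C^\infty$ function $K$ with $\int K=1$ and $\int u^iK(u)\,du=0$ for $1\le i<N$. Put
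$$b_s(K)=\int|u|^s|K(u)|\,du,\qquad \gamma(s)=\frac{2s}{2s+1}.$$

Let $0<\eta<1/(3N)$, and let $\mathcal K$ be a finite set of kernels, each rescaled so that $\|K\|_2=1$. Put $q=1+\eta$ and $\kappa=\lceil2/\eta^2\rceil$, and take an integer $M$ with $q^{-M/2}\le\eta$. Choose $\zeta>0$ sufficiently small in terms of $\eta$ and $N$, and then $\varepsilon>0$ sufficiently small in terms of all three.

Let $f$ be a density on $[0,1]$ and let $n$ be a power of $q$. We observe independent Poisson processes $\Pi$ and $\Pi'$, with intensities $nf$ and $\eta nf$. Put $h_j=q^{-j}$ and $\sigma_j=(nh_j)^{-1/2}$. For a function $\psi$, write
$$
\hat\psi_j(y)=\frac1{nh_j}\sum_{X\in\Pi}\psi\Big(\frac{X-y}{h_j}\Big),\qquad \psi_j(y)=E\hat\psi_j(y).
$$
The function $\psi_j$ does not depend on $n$.

The levels used for estimation are
$$\mathcal J=\{j:\ n^{1/(2N+1)}\le q^j\le n^{1/(1+\eta)}\}.$$
For $j\in\mathcal J$ define $s_j$ by $h_j^{s_j}=\sigma_j$, and put $\gamma_j=\gamma(s_j)=\log(nh_j)/\log n$. Let $\hat f_j=\hat K_j$, where $K$ minimizes $b_{s_j}$ over $\mathcal K$, and let $f_j=E\hat f_j$.

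For $1\le k\le M$, the difference $\hat f_j-\hat f_{j-k}$ equals $\hat\psi_j$ for a member $\psi$ of the finite set
$$
\Psi=\{K(\cdot)-q^{-k}K'(q^{-k}\,\cdot):\ K,K'\in\mathcal K,\ 1\le k\le M\}.
$$
Each $\psi\in\Psi$ is nonzero and annihilates polynomials of degree less than $N$.

When estimating at $x$ we standardize by $\tau_j=\tilde f(x)^{1/2}\sigma_j$, where the pilot estimator is
$$\tilde f(x)=\max\big\{\eta,\ \Pi'([x,x+n^{-1/2}])/(\eta n^{1/2})\big\}.$$

**2.3. Two block tests.** Let $\mathcal D$ be the set of powers of 2 in $[2,n^\varepsilon]$, with largest element $D_{\max}$. The *block* $W_{jD}(x)$ is the dyadic interval containing $x$ whose length lies in $[Dh_j,2Dh_j)$.

Let $Z$ be standard normal. For $t>1$ put $\varphi_t(z)=I(|z|>t)-w_t(z)$. Here $w_t$ vanishes outside $[-1,1]$, and on that interval it is the unique even polynomial of degree at most $2\kappa-2$ for which
$$E\{Z^{2i}\varphi_t(Z)\}=0,\qquad 0\le i<\kappa .$$
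Let $t_0$ be the constant of Lemma 5.1 below.

We say that $(j,D)$ is *flagged* at $x$ if at least one of the following tests rejects.

*Horizontal test.* For some $\psi\in\Psi$ and some integer $t$ with $t_0\le t\le(2\log D)^{1/2}$,
$$
S\equiv\frac1{h_j}\int_{W_{jD}(x)}\varphi_t\Big(\frac{\hat\psi_j(y)}{\|\psi\|_2\tau_j}\Big)dy\ >\ z\equiv D^{1/2+\zeta}e^{-t^2/4}. \tag{2.1}
$$

*Vertical test.* For some $\psi\in\Psi$ and some integer $i\ge(1-\zeta)j$ with $h_i\ge D^4h_j$,
$$
\sup_{y\in W_{iD}(x)}|\hat\psi_i(y)|>D^{-3\zeta}h_i^{s_j}. \tag{2.2}
$$

**2.4. The estimator.** Let $\hat D_j$ be the largest $D\in\mathcal D$ for which $(j,D)$ is not flagged at $x$, with $\hat D_j=1$ if there is none. Put
$$
\tilde\lambda_j=\begin{cases}\{2(1+\eta)\gamma_j\log\hat D_j\}^{1/2},&\hat D_j<D_{\max},\\ 2(\log n)^{1/2},&\hat D_j=D_{\max},\end{cases}
\qquad
\hat\lambda_j=\min_{i\in\mathcal J,\ i\le j}(\tilde\lambda_i+j-i). \tag{2.3}
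$$
Thus the length of the longest quiet block replaces the sample size in the threshold.

Start from the value 0. For $j\in\mathcal J$ in increasing order, move the current value to the nearest point of the interval $\hat f_j(x)\pm\hat\lambda_j\tau_j$. The final value, truncated to $[0,1/\eta]$, is $\hat f(x)$.

## 3. Functions of variable smoothness

**3.1. Summary.** We impose no global condition on the density. Smoothness is measured at each point separately, and the only restriction concerns the variation of the exponent.

**3.2. Pointwise smoothness.** Densities are regarded as functions defined everywhere. For $0<s<N$, let $L_s(f,x)$ be the infimum of those $L$ for which some polynomial $P$ of degree less than $N$ satisfies
$$
|f(y)-P(y)|\le L|y-x|^s \tag{3.1}
$$
for all $y$ near $x$. The infimum may be infinite.

Call $V:[1,\infty)\to[1,\infty)$ *admissible* if $V$ is nondecreasing, $V(T)/T$ is nonincreasing and $V(T)\le T$. Let $\mathcal S(V)$ be the set of functions $s:[0,1]\to(0,N)$ such that, for some constant $C$,
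$$
|s(x)-s(y)|\le C\,V(T)/T\quad\text{whenever } T\ge1,\ |x-y|\le e^{-T}.
$$
The choice $V\equiv1$ gives the log-Hölder continuous functions, and $V(T)=T$ imposes no restriction. Define
$$
\ell(T)=\log\{V(T)\log T\},\qquad \ell_n=\ell(\log n).
$$

**3.3. Constants.** For $0<\gamma<1$, put
$$
\beta(\gamma)=\begin{cases}\tfrac12+\gamma,&\gamma\le\tfrac14,\\ 2\gamma^{1/2}-\gamma,&\gamma\ge\tfrac14.\end{cases}
$$
This strictly increasing function is the inverse of the Ingster–Donoho–Jin detection boundary. With $p=p(\gamma)=\min(2,\gamma^{-1/2})$, direct calculation gives
$$
\beta(\gamma)=p^{-1}+(p-1)\gamma=\tfrac12+\tfrac12p^2\gamma-(p-1)^2\gamma. \tag{3.2}
$$

With $\gamma=\gamma(s)$, and with the infimum taken over all kernels, let
$$
A_s=\inf_K\{b_s(K)+\|K\|_2\},\qquad C_s=A_s^2\Big\{\frac{2\gamma}{\beta(\gamma)}\Big\}^{\gamma}.
$$
Section 5.7 shows that $A_s$ is positive and does not depend on $N>s$, and that
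$$
C_s=\Big\{\frac{s+1}{s\,\beta(\gamma)}\Big\}^\gamma\qquad\text{for }0<s<2. \tag{3.3}
$$

## 4. Convergence rates at almost every point

**4.1. Main results.** The data are now $n$ independent observations from a density $f$ on $[0,1]$. Estimators are jointly measurable in the data and $x$. In both theorems, $\gamma$ stands for $\gamma(s(x))$.

**THEOREM 4.1.** *For each $N$ there is an estimator $\hat f_n$, depending only on $N$, with the following property. For every density $f$, every admissible $V$ and every $s\in\mathcal S(V)$,*
$$
\limsup_{n\to\infty}\,(n/\ell_n)^{\gamma}\,E\{\hat f_n(x)-f(x)\}^2\le C_{s(x)}\,f(x)^\gamma\,L_{s(x)}(f,x)^{2(1-\gamma)} \tag{4.1}
$$
*at almost every $x$ with $f(x)>0$. Moreover, the mean squared error is $O\{(n^{-1}\log n)^\gamma\}$ at every $x\in(0,1)$ with $f(x)>0$ and $L_{s(x)}(f,x)<\infty$.*

**THEOREM 4.2.** *Let $V$ be admissible, with $\liminf_{T\to\infty}V(T)/(\log\log T)^4>0$. Let $s_0\in(0,N)$ be a noninteger, and let $\eta>0$. There is a probability distribution on pairs $(f,s)$ with the following properties.*

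*(i) The function $f$ is a continuous density with $|f-1|\le\eta$. The function $s\in\mathcal S(V)$ is continuous, with $|s-s_0|\le\eta$. Also $L_{s(x)}(f,x)\le1$ for all $x\in(0,1)$.*

*(ii) For every estimator $f_n^*$, almost every pair $(f,s)$ satisfies*
$$
\limsup_{n\to\infty}\,(n/\ell_n)^{\gamma}\,E\{f_n^*(x)-f(x)\}^2\ge(1-\eta)\,C_{s(x)}\,f(x)^\gamma \tag{4.2}
$$
*at almost every $x$.*

**4.2. Discussion.**

REMARK 4.1. *The scale of prices.* The following cases are covered by both theorems. In each, $V$ is specified for large $T$ and up to a constant factor.

| $V(T)$ | Asymptotic value of $\ell_n$ |
|---|---|
| $(\log\log T)^4$ | $\log\log\log n$ |
| $(\log T)^a$, $a>0$ | $(1+a)\log\log\log n$ |
| $T^a$, $0<a\le1$ | $a\log\log n$ |

One estimator attains all these prices with the exact constant, so ignorance of $V$ costs nothing. Theorem 4.2 with $V(T)=T$ shows that mere continuity of the exponent does not reduce the price below $\log\log n$.

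REMARK 4.2. *Origin of the constant.* The following informal calculation may help in reading the proofs. Suppose bumps of $\lambda$ standard deviations occupy a fraction $\delta$ of a block of $D$ bandwidths. The block cannot be distinguished from an empty one if $\delta$ is below $D^{-\beta\{\lambda^2/(2\log D)\}}$.

At the center of an empty block, the target mean squared error is smaller by a factor $D^{-\gamma}$. To protect that point, an estimator must ignore bumps up to $\lambda^2=2\gamma\log D$. Eliminating $D$ gives
$$\lambda^2=\{2\gamma/\beta(\gamma)\}\log(1/\delta).$$
Up to sample size $n$, a point can be exposed in this way on about $V(\log n)\log\log n$ occasions. The Borel–Cantelli lemma then suggests $\log(1/\delta)=\ell_n$. The two branches of $\beta$ meet at $\gamma=1/4$, that is, at $s=1/6$.

REMARK 4.3. *Block length.* The critical block in this calculation is $\exp\{\ell_n/\beta(\gamma)\}$ bandwidths long. For unrestricted exponents this is $(\log n)^{1/\beta(\gamma)+o(1)}$. It lies between the length $\log n$ of Cai (1999) and the length $(\log n)^2$ of Hall, Kerkyacharian and Picard (1998).

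REMARK 4.4. *Limits of the results.* Theorem 4.1 covers constant and log-Hölder exponents, with price $\log\log\log n$, and it covers integer exponents. We do not claim that it is sharp for these subfamilies. The estimator is designed to identify an asymptotic limit, and we make no claim about its numerical performance or its integrated risk.

## 5. Proof of the theorems

**5.1. Summary.** Sections 5.2–5.6 prove Theorem 4.1, and Sections 5.7–5.10 prove Theorem 4.2. We write $\|Y\|=(EY^2)^{1/2}$ for a random variable, and $|E|$ for the Lebesgue measure of a set.

Fix $\eta$ and $\mathcal K$, and put
$$B_s=\min_{K\in\mathcal K}b_s(K),\qquad A_s(\mathcal K)=\min_{h>0}(B_sh^s+h^{-1/2}).$$
Let $s\in[\eta,N-\eta]$ and $L\in[\eta,1/\eta]$. Call $x\in[\eta,1-\eta]$ *regular* for $(s,L)$ if $f(x)\ge\eta$ and (3.1) holds for $|y-x|\le\eta$, with a polynomial whose coefficients in powers of $y-x$ are bounded by $1/\eta$.

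The essential feature of the next result is that one exceptional set serves for a whole range of sample sizes.

**PROPOSITION 5.1.** *There are $\nu_0$ and $\ell_0$, depending only on $N$, $\eta$ and $\mathcal K$, with the following property. Let $f$ be a density, and let $s\in[\eta,N-\eta]$, $\nu\ge\nu_0$ and $\ell_0\le\ell\le3\log\log\nu$. Put*
$$\gamma=\gamma(s),\qquad \lambda^2=2(1+\eta)\gamma\ell/\beta(\gamma).$$
*There is a set $E$ such that $|E\cap I|\le e^{-\ell}|I|$ for every dyadic interval $I$ with $|I|\ge\nu^{-1/(4N+2)}$, and such that*
$$
\|\hat f(x)-f(x)\|\le(1+c_N\eta)\,A_s(\mathcal K)\,L^{1-\gamma}\{\lambda^2f(x)/n\}^{\gamma/2} \tag{5.1}
$$
*for all powers $n$ of $q$ in $[\nu,\nu^{1+\varepsilon}]$, all $L\in[\eta,1/\eta]$ and all regular $x\notin E$. Here $c_N$ depends only on $N$. With $4\log n$ in place of $\lambda^2$, the bound holds at every regular $x$.*

In Sections 5.2–5.5, the constants $C,c>0$ may depend on $N$, $\eta$ and $\mathcal K$, and both $\nu$ and $\ell$ are large.

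**5.2. Error probabilities of the tests.** Let $x$ be regular. All observations used at $x$ lie within $n^{-1/(4N+2)}$ of it. On this neighborhood $f=f(x)+O(n^{-c_0})$, for some $c_0=c_0(N,\eta)>0$.

By Bernstein's inequality, $\tilde f(x)=f(x)+O(n^{-c_0})$ outside an event of probability $O(n^{-2})$. That event contributes negligibly to (5.1), since $\hat f$ is bounded. From now on we condition on $\Pi'$, outside that event.

We have $nh_j\ge n^{\eta/(1+\eta)}$. Apply the Berry–Esseen theorem for Poisson sums to $\hat\psi_j(y)/(\|\psi\|_2\tau_j)$, for $y$ in the blocks at $x$. After decreasing $c_0$, its distribution function is within $O(n^{-c_0})$ of the normal one with the same mean and unit variance. We take $\varepsilon<c_0$.

**LEMMA 5.1.** *Put $G_t(\mu)=E\varphi_t(\mu+Z)$. There is $t_0=t_0(\kappa)$ such that, for $t\ge t_0$:*

*(a) the supremum norm and total variation of $w_t$ are at most $t^{2\kappa}e^{-t^2/2}\le1$;*

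*(b) $G_t(\mu)\ge0$ for all $\mu$, and $G_t(\mu)\le4\mu^{2\kappa}$ for $|\mu|\le1$.*

PROOF. Put $a_i=E\{Z^{2i}I(|Z|>t)\}$. The coefficients of $w_t$ solve a fixed nonsingular linear system with right-hand sides $a_0,\dots,a_{\kappa-1}$. They are therefore $O(t^{2\kappa-2}a_0)$, which gives (a).

For $i\ge\kappa$ and large $t$, it follows that $|E\{Z^{2i}w_t(Z)\}|\le t^{2\kappa}a_0\le a_i$. Hence in the expansion
$$
G_t(\mu)=e^{-\mu^2/2}\sum_{i\ge\kappa}\frac{\mu^{2i}}{(2i)!}\,E\{Z^{2i}\varphi_t(Z)\}
$$
each expectation lies in $[0,2a_i]$. Since $\sum a_i/(2i)!\le e^{1/2}$, we obtain (b). ∎

**LEMMA 5.2.** *Let $x$ be regular, and let $j\in\mathcal J$, $D\in\mathcal D$ and $r>0$.*

*(a) For each $\psi$ and $t$ in (2.1),*
$$
ES=\frac1{h_j}\int_{W_{jD}(x)}G_t\Big(\frac{\psi_j(y)}{\|\psi\|_2\tau_j}\Big)dy+O(1),\qquad
P\big\{|S-ES|\ge\tfrac12\max(z,ES)\big\}\le Ce^{-cD^\zeta}.
$$

*(b) With probability at least $1-C_rD^{-r}$, we have $\sup_{W_{iD}(x)}|\hat\psi_i-\psi_i|<\frac12D^{-3\zeta}h_i^{s_j}$ for all $i$ and $\psi$ in (2.2).*

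*(c) If $\sigma_j/h_j^s\ge D^{s(1+\eta/4)}$, then $(j,D)$ is flagged with probability at most $C_rD^{-r}$.*

PROOF. (a) The formula for $ES$ follows from the normal approximation, because $\varphi_t$ has bounded variation and $D\le n^{c_0}$.

Cut the block into consecutive pieces of length $Ch_j$. The contributions to $S$ of alternate pieces are independent and bounded. Since $\varphi_t^2\le\varphi_t+2\|w_t\|_\infty$ and $t^{2\kappa}\le CD^\zeta$, their variances sum to at most
$$C\{(ES)_++Dt^{2\kappa}e^{-t^2/2}\}\le C\{(ES)_++z^2D^{-\zeta}\}.$$
Apply Bernstein's inequality to the odd and even pieces separately, noting that $z\ge D^\zeta$.

(b) The process $Y=(\hat\psi_i-\psi_i)/\sigma_i$ and its scaled derivative $h_iY'$ have bounded moments of every order. So does the supremum of $|Y|$ over an interval of length $h_i$, since it is at most $\int(|Y|/h_i+|Y'|)$. Moreover,
$$
D^{-3\zeta}h_i^{s_j}/\sigma_i\ge D^{-3\zeta}(h_i/h_j)^{1/2}\ge D\,(h_i/h_j)^{1/8}.
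$$
Use Markov's inequality of order $r+1$. Then sum over the $O(D)$ intervals covering the block, and over $i$ and $\psi$.

(c) We may assume that $D$ is large. By (3.1), $|\psi_i|\le C(Dh_i)^s$ on $W_{iD}(x)$.

The argument of $G_t$ in (a) is therefore at most $CD^{-\eta^2/4}$ in modulus. By Lemma 5.1(b) and the choice of $\kappa$, we get $ES\le C\le z/2$. Part (a), summed over $t$ and $\psi$, deals with the horizontal test.

For the vertical test, note that
$$
h_i^{s_j-s}=(\sigma_j/h_j^s)^{i/j}. \tag{5.2}
$$
The ratio of the threshold in (2.2) to $(Dh_i)^s$ is thus at least $D^{-3\zeta-s+s(1+\eta/4)(1-\zeta)}$. This exceeds $D^\zeta$ when $\zeta$ is small. Now use (b). ∎

**5.3. Stochastic error.** Put $R_j=n^{-1/(2s+1)}/h_j$. Then
$$
\tau_j\asymp n^{-\gamma/2}R_j^{1/2},\qquad \sigma_j/h_j^s=R_j^{s+1/2},\qquad \gamma_j=\gamma-\frac{\log R_j}{\log n}. \tag{5.3}
$$
Let $Z_j=\{\hat f_j(x)-f_j(x)\}/\tau_j$ and
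$$
\Xi=\sum_{R_j\le1}\tau_j|Z_j|+\sum_{R_j>1}\tau_j(|Z_j|-\hat\lambda_j)_+ .
$$

**LEMMA 5.3.** *At a regular point, $\|\Xi\|\le Cn^{-\gamma/2}$.*

PROOF. The terms with $R_j\le C$ form a geometric series of the required size. Suppose then that $R_j$ is large. Let $D$ be the largest member of $\mathcal D$ with $D^{\gamma(1+\eta/4)}\le R_j$. Then $D\ge R_j^\varepsilon/2$. By (5.3) and Lemma 5.2(c), we have $\hat D_j\ge D$ except with probability $CR_j^{-4}$.

If $D<D_{\max}$, then $R_j\le n^{2\varepsilon}$ and $\gamma_j\ge\gamma-2\varepsilon$. If $D=D_{\max}$, then $\hat D_j\ge D$ gives $\tilde\lambda_j^2=4\log n$. In both cases,
$$
P\{\tilde\lambda_j^2<2(1+\eta/2)\log R_j\}\le CR_j^{-4}.
$$

In the minimum defining $\hat\lambda_j$, the terms with $j-i\ge2(\log R_j)^{1/2}$ are at least $2(\log R_j)^{1/2}$. For the remaining terms, $\log R_i\sim\log R_j$. Hence
$$
P\{\hat\lambda_j^2<2(1+\eta/3)\log R_j\}\le CR_j^{-3}.
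$$

Bernstein's inequality gives $EZ_j^4\le C$, and also $E(|Z_j|-u)_+^2\le Ce^{-u^2/2}$ for $0\le u\le2(\log n)^{1/2}$. By the Cauchy–Schwarz inequality,
$$
\|\tau_j(|Z_j|-\hat\lambda_j)_+\|\le Cn^{-\gamma/2}\big(R_j^{-\eta/6}+R_j^{-1/4}\big).
$$
These bounds are summable in $j$. ∎

**5.4. The exceptional set.** Put $\gamma'=(1+\eta)\gamma<1$ and $D_0=e^{\ell/\beta(\gamma)}$, so that $\lambda^2=2\gamma'\log D_0$. We take $\zeta$ so small that $\beta(\gamma')-\beta(\gamma)\ge3\zeta$ for all $s\in[\eta,N-\eta]$.

Call $y$ an *$(n,j)$-spot* if, for some $\psi\in\Psi$,
$$
|\psi_j(y)|\ge\max\big[\sigma_j,\ \lambda\{\operatorname{var}\hat\psi_j(y)\}^{1/2}\big].
$$

Fix a power of two $D\ge D_0$. We use three further deterministic notions.

1. The pair $(n,j)$ is *$D$-critical* if $n\in[\nu,\nu^{1+\varepsilon}]$ is a power of $q$, $D\le n^\varepsilon$ and $D^{-\zeta}\le\sigma_j/h_j^s\le D^\zeta$.
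2. A block $W_{jD}$ is *dense* for $(n,j)$ if the $(n,j)$-spots fill at least the fraction $\delta_D=D^{-1/2+2\zeta}D_0^{1/2-\beta(\gamma')}$ of it.
3. A *trace* of level $i$ is a point $y$ with $\max_{\psi\in\Psi}|\psi_i(y)|\ge D^{-\zeta}h_i^s$.

Traces do not depend on $n$. Every spot of a $D$-critical pair $(n,j)$ is a trace of level $j$.

Put $j_0=\lceil(1-\zeta/2)(\log_q\nu)/(2s+1)\rceil$. A $D$-critical pair has $j=\{1+O(\varepsilon)\}(\log_q\nu)/(2s+1)$, and so $(1-\zeta)j\le j_0\le j$.

Let $i(x)$ be the first level $i\ge j_0$ for which $W_{iD}(x)$ contains a trace of level $i$, when such a level exists. Blocks are nested, so the intervals $W_{i(x)D}(x)$ form a disjoint family, and $i(\cdot)$ is constant on each of them. For $D\le\nu^{2\varepsilon}$, their lengths are less than $\nu^{-1/(4N+2)}$.

Let $E_D$ consist of those $x$ for which some $D$-critical pair $(n,j)$ has all three of the following properties:

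- $x$ is an $(n,j)$-spot, so that $i(x)\le j$;
- $W_{jD}(x)$ is not dense for $(n,j)$;
- $h_{i(x)}<D^4h_j$.

Within one interval of the disjoint family, only $O(\log D)$ levels $j$ can occur. For each level there are $O(\log D)$ critical values of $n$. Each pair contributes at most the fraction $\delta_D$ of the interval. Hence $E=\bigcup_DE_D$ satisfies, for the dyadic intervals $I$ of Proposition 5.1,
$$
\frac{|E\cap I|}{|I|}\le C\sum_{D\ge D_0}(\log D)^2\delta_D\le C\ell^2D_0^{2\zeta-\beta(\gamma')}\le e^{-\ell}.
$$

**LEMMA 5.4.** *Let $n\in[\nu,\nu^{1+\varepsilon}]$ be a power of $q$, and let $j\in\mathcal J$. If a regular point $x\notin E$ is an $(n,j)$-spot, then*
$$
\|(\tilde\lambda_j-\lambda)_+\|\le C(1+|\log R_j|). \tag{5.4}
$$

PROOF. Suppose that $D\ge D_0$ and that $(n,j)$ is $D$-critical. We first show that $(j,D)$ is flagged with probability at least $1-C_rD^{-r}$. Since $x\notin E_D$, there are two cases.

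In the first case, $h_i\ge D^4h_j$ for $i=i(x)$. By (5.2), the trace in $W_{iD}(x)$ has size at least $D^{-2\zeta}h_i^{s_j}$. This is more than twice the threshold in (2.2), and Lemma 5.2(b) applies.

In the second case, $W_{jD}(x)$ is dense. Take $p=p(\gamma')$ and $t=\lfloor p\lambda\rfloor$. This value of $t$ is permitted in (2.1), because $p^2\gamma'\le1$. For some $\psi$, the argument $\mu$ of $G_t$ in Lemma 5.2(a) has $|\mu|\ge\lambda-1$ on a fraction $c\delta_D$ of the block. On that set,
$$
G_t(\mu)\ge P(Z>t-\lambda+1)-t^{2\kappa}e^{-t^2/2}\ge D_0^{-(p-1)^2\gamma'}e^{-C\lambda}.
$$
Elsewhere $G_t\ge0$. Also $z\le D^{1/2+\zeta}D_0^{-p^2\gamma'/2}e^{C\lambda}$. The second identity in (3.2), applied to $\gamma'$, now gives
$$ES/z\ge D^\zeta e^{-C\lambda}-C\ge2 .$$
Lemma 5.2(a) completes this case.

Put $D_1=D_0\exp(C|\log R_j|)$. By (5.3), if $C$ is large then $(n,j)$ is $D$-critical for all $D\ge D_1$ in $\mathcal D$. For these $D$ we have $P(\hat D_j=D)\le CD^{-1}$. Since $\tilde\lambda_j^2\le C\log\hat D_j$ always, the event $\hat D_j\ge D_1$ contributes $O(1)$ to (5.4).

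If $\hat D_j<\min(D_1,D_{\max})$, then (5.3) gives $\tilde\lambda_j^2\le\lambda^2+C|\log R_j|$. Finally, if $\hat D_j=D_{\max}<D_1$, then $|\log R_j|\ge c\log n$, and (5.4) is trivial. ∎

**5.5. Proof of Proposition 5.1.** Choose $j_*$ so that $h_{j_*}$ is within a factor $q$ of the minimizer of
$$
LB_sh^s+\lambda\{f(x)/(nh)\}^{1/2}. \tag{5.5}
$$
By rescaling, the minimum equals $A_s(\mathcal K)L^{1-\gamma}\{\lambda^2f(x)/n\}^{\gamma/2}$. Write $\tau=\tau_{j_*}$. Then $j_*\in\mathcal J$, and
$$R_{j_*}\le1,\qquad |\log R_{j_*}|\le C\log\lambda,\qquad \lambda\tau\asymp\lambda^\gamma n^{-\gamma/2}.$$

For every $j\ge j_*$,
$$
|f_j(x)-f(x)|\le b\equiv(1+\eta)LB_sh_{j_*}^s .
$$
Indeed, for $j\le j_*+(\log n)^{1/2}$ we have $s_j=s+o(1)$, so the kernel in use nearly minimizes $b_s$. For larger $j$ we have $h_j^s=o(h_{j_*}^s)$.

Step $j$ of the construction in Section 2.4 leaves an error of at most $|\hat f_j(x)-f(x)|+\hat\lambda_j\tau_j$. That error is also at most the larger of the preceding error and $|\hat f_j(x)-f(x)|-\hat\lambda_j\tau_j$. Thus, for any $i\in\mathcal J$, and omitting the argument $x$,
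$$
|\hat f-f|\le\max\Big\{|\hat f_i-f|+\hat\lambda_i\tau_i,\ \max_{j>i}\big(|\hat f_j-f|-\hat\lambda_j\tau_j\big)\Big\}. \tag{5.6}
$$
The choice $i=j_*$ gives
$$
|\hat f-f|\le b+\hat\lambda_{j_*}\tau+\Xi. \tag{5.7}
$$
Since $\hat\lambda_j\le2(\log n)^{1/2}$ always, (5.7) and Lemma 5.3 prove the last assertion of the proposition, on using $\lambda^2=4\log n$ in (5.5).

Now let $x\notin E$. Let $j'$ be the largest level $j\le j_*$ in $\mathcal J$ for which $x$ is an $(n,j)$-spot. If there is none, put $j'=\min\mathcal J$. Then (5.4) holds at $j'$; in the latter case this is because $|\log R_{j'}|\ge c\log n$.

Write $\lambda'=\lambda+1$. If $j'\le a-k<a\le j_*$ and $k\le M$, then $x$ is not an $(n,a)$-spot, and so
$$|f_a-f_{a-k}|\le\lambda'(\tau_a+\tau_{a-k}).$$
Descend from $j_*$ in steps of length $M$, the last step possibly being shorter. Since $q^{-M/2}\le\eta$, this gives
$$
|f_j-f|\le b+(1+3\eta)\lambda'\tau+\lambda'\tau_j,\qquad j'\le j\le j_*. \tag{5.8}
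$$

We claim that
$$
|\hat f-f|\le b+(1+5\eta)\lambda'\tau+M\tau+C(\tilde\lambda_{j'}-\lambda)_+\tau_{j'}+\Xi. \tag{5.9}
$$
There are three cases.

- If $\hat\lambda_{j_*}\le\lambda'+M$, use (5.7).
- If $j_*-j'\le M$, use (5.7) with $\hat\lambda_{j_*}\le\tilde\lambda_{j'}+M$ and $\tau\le C\tau_{j'}$.
- Otherwise, (2.3) gives $\hat\lambda_j>\lambda'$ for $j_*-M\le j\le j_*$. All smaller $j$, including $j'$, have $\tau_j\le\eta\tau$. Use (5.6) with $i=j'$, together with (5.8).

Put $k=j_*-j'$. By (5.4), the fourth term of (5.9) has norm at most
$$C(k+\log\lambda)q^{-k/2}\tau\le C\tau\log\lambda.$$
By Lemma 5.3, $\|\Xi\|\le C\lambda^{1-\gamma}\tau$. For large $\ell_0$ we conclude that $\|\hat f-f\|\le b+(1+6\eta)\lambda\tau$. Comparison with (5.5) proves (5.1). ∎

**5.6. Proof of Theorem 4.1.** Given a sample of size $n'$, let $n$ be the largest power of $q$ with $q^2n\le n'$. Draw independent Poisson numbers with means $n$ and $\eta n$, and use that many observations for $\Pi$ and $\Pi'$. Return 0 if there are too few observations, which has exponentially small probability. Averaging over this randomization does not increase the risk. So (5.1) holds with $n'$ in place of $n$ and a larger $c_N$.

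Put $\nu_r=\exp\{(1+\varepsilon)^r\}$. For $\nu=\nu_r$, round $s(x)$ down to a multiple $s'(x)$ of $\eta/\log\nu$. Condition (3.1) with exponent $s(x)$ implies the same condition with $s'(x)$. For large $\nu$, the rounding changes the right-hand side of (5.1) by a factor $1+O(\eta)$.

Partition $[0,1]$ into dyadic intervals of length between $\nu^{-1/(4N+2)}$ and twice that. Since $s\in\mathcal S(V)$, the function $s'$ takes at most $C(s)\eta^{-1}V(\log\nu)$ values on each interval. On each interval, take the union of the sets $E$ belonging to those values that lie in $[\eta,N-\eta]$, using $\ell=(1+\eta)\ell(\log\nu)$. The total measure is at most
$$
C(s)\,\eta^{-1}V(\log\nu_r)\,e^{-\ell}\le C(s)\,\eta^{-1}(\log\log\nu_r)^{-1-\eta}. \tag{5.10}
$$
This is summable in $r$. Apart from the factor $C(s)$, the bound does not involve $f$, $s$ or $V$.

Take $\eta_m\downarrow0$ and increasing finite sets $\mathcal K_m$ such that $A_s(\mathcal K_m)\downarrow A_s$ for every $s\in(0,N)$. Such sets exist because the normalized kernels supported in a given interval form a separable set in the supremum norm.

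Use the $m$th estimator for sample sizes in $[n_m,n_{m+1})$. Choose $n_m$ so large that the preceding bounds apply from $n_m$ onward, and that the corresponding tail of (5.10) is at most $C(s)2^{-m}$. This choice can be made independently of $V$, since $\ell(\log\nu)\ge\log\log\log\nu$. By the Borel–Cantelli lemma, almost every $x$ lies in only finitely many of the exceptional sets in use.

If $x\in(0,1)$, $f(x)>0$ and $L>L_{s(x)}(f,x)$, then $x$ is regular for all large $m$. Square (5.1), let the sample size tend to infinity, and then let $L\downarrow L_{s(x)}(f,x)$. This gives (4.1). The last assertion of the theorem follows in the same way from that of the proposition. ∎

**5.7. An extremal bump.** The notation of Section 2, other than $b_s$ and $\gamma(\cdot)$, is no longer in force.

We first recall the duality of optimal recovery. The constant $A_s$ is the largest value of $P(0)$ over pairs $(g,P)$, with $P$ a polynomial, such that
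$$
\|g\|_2\le1,\qquad |g(u)-P(u)|\le|u|^s\quad\text{a.e.} \tag{5.11}
$$
Indeed, (5.11) forces $\deg P\le s$. Hence $P(0)=\int KP\le b_s(K)+\|K\|_2$ for every kernel $K$.

Conversely, consider the subspace of $C_c^\infty$ on which the moments of orders $1,\dots,N-1$ vanish. There the functional $A_s\int K$ is dominated by the seminorm $b_s(K)+\|K\|_2$. Any dominated Hahn–Banach extension has the form $\int KP$ with $P(0)=A_s$. It splits into two functionals, dominated by $\|K\|_2$ and $b_s(K)$ respectively, and this gives (5.11).

If $s<2$, symmetrization makes $P$ constant, and the smallest $g$ is then $(P-|u|^s)_+$. Computing its norm gives $A_s^2=\{(s+1)(2s+1)/(4s^2)\}^{\gamma}$, which proves (3.3).

Now fix the noninteger $s_0$, and put
$$d=\lfloor s_0\rfloor,\qquad \gamma_0=\gamma(s_0),\qquad \beta_0=\beta(\gamma_0),\qquad A=A_{s_0}.$$
Let $\alpha>0$ be small. Terms written $O(\alpha)$ have constants depending only on $s_0$. Other constants may depend on $\alpha$.

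**LEMMA 5.5.** *There are an integer $B\ge1$, a number $b\le1/3$ with $1/b$ an integer, a number $\theta>0$, a polynomial $P$ of degree at most $d$, and $g\in C_c^\infty(-B,B)$, such that*
$$\textstyle\int g=0,\qquad \|g\|_2\le1,\qquad g=P\ \text{on }[-3b,3b],\qquad g\ge(1-\alpha)A\ \text{on }[-b,b].$$
*Moreover, for $|s-s_0|\le\theta$ and $|w|\le2b$,*
$$
|g(u)-P(u)|\le|u-w|^s\quad(|u|\le B),\qquad \|g\|_\infty+|P(u)|\le|u-w|^s\quad(|u|\ge B).
$$

PROOF. Take an extremal pair in (5.11), and replace $g$ by $\operatorname{sgn}(P)(|P|-|u|^{s_0})_+$. This function is continuous, and it has compact support because $d<s_0$. Multiply $g$ and $P$ by $1-\alpha/2$, which leaves slack in both constraints.

Next make $g$ equal to $P$ on a small neighborhood of 0, and smooth it elsewhere. Cancel its integral by adding a low, wide function supported away from 0. Each change can be made to use an arbitrarily small part of the slack. Finally choose $B$ large, and then $b$ and $\theta$ small. ∎

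We decrease $\theta$ so that $\theta\le\alpha s_0/4$ and $[s_0-\theta,s_0+\theta]\subset(d,d+1)$. We also arrange that $A_s\le(1+\alpha)A$ on this interval. This is possible because $A_s$, an infimum of continuous functions, is upper semicontinuous.

**5.8. A random density and its exponent.** The construction proceeds in rounds. Take $T_1$ large, and put $T_{k+1}=T_k\exp\{\ell(T_k)/\alpha\}$. In round $k$ write $T=T_k$, $\ell=\ell(T)$ and
$$
m=\Big\lceil\frac{V(T)^{1-\alpha}}{\ell^4}\Big\rceil,\quad \delta=e^{-(1-2\alpha)\ell},\quad D=\lceil\delta^{-1/\beta_0}\rceil,\quad \Delta=\frac{\ell^2}T,\quad \Delta'=\frac{(1-\alpha)s_0\log D}T .
$$
Put $\epsilon_k=m\Delta$. Terms $o(1)$ refer to $T\to\infty$ and are uniform over realizations. We need three facts:
$$
m\ell^3=o\{V(T)\},\qquad \sum_{k'>k}\epsilon_{k'}=o(1/T_k),\qquad \sum_km_k\delta_k=\infty. \tag{5.12}
$$

The first holds because the hypothesis on $V$ gives $\ell^3=o\{V(T)\}$.

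For the second, admissibility gives $V(T_{k+1})\le V(T)e^{\ell/\alpha}$ and $\ell(T_{k+1})\le C\ell$. Hence
$$T_k\epsilon_{k+1}\le C\ell^2V(T)^{1-\alpha}e^{-\ell}\le C\ell^2e^{-\alpha\ell},$$
and the $T_k$ grow at least geometrically.

For the third,
$$
m\delta\ge\frac{e^{\alpha\ell}}{\ell^4\log T}\ge\frac{\ell}{\log T}\ge\alpha(\log\log T_{k+1}-\log\log T_k).
$$

*Blocks and cells.* Round $k$ has steps $i=1,\dots,m$, with scales satisfying
$$h_1\in[e^{-T}/2,\,e^{-T}],\qquad h_i/h_{i+1}\in[e^{\ell^3},\,2e^{\ell^3}].$$
By (5.12), $\log(1/h_i)\sim T$ throughout the round.

At step $i$, divide $[0,1]$ into blocks, each made of $3D$ cells of length $2Bh_i$. Choose the scales so that each block length divides $b$ times the scale of the preceding step, also across rounds. The very first block length is to divide 1. The *core* of a cell with center $c$ is $[c-3bh_i,c+3bh_i]$.

*Randomization.* Give each block a fair coin $\xi\in\{0,1\}$, and mark each of its middle $D$ cells with probability $\delta$. All these choices are independent.

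Define active cells recursively. A marked cell is *active* unless its block lies in the core of an active cell from an earlier step of the same round. The active cores in one round are then disjoint.

*The density.* Start with $s^{(1)}\equiv s_0$. For a block $W$ of step $i$, let $s_W$ be the value of $s^{(k)}-i\Delta$ at its midpoint, and put $a_W=h_i^{s_W}$. On each active cell of $W$ place the function
$$
\xi\,a_W\,g\{(y-c)/h_i\}.
$$
Let $u_k$ be the sum of these functions over the round, and put $f=1+\sum_ku_k$.

*The exponent.* Let $\chi$ equal 1 on $[-1,1]$, vanish outside $[-2,2]$, and be linear in between. Put $s^{(k+1)}=s^{(k)}+r_k$, where
$$
r_k(x)=-(m+1)\Delta+\sum_{\text{active cells}}\{(m+1-i)\Delta+(1-\xi)\Delta'\}\,\chi\Big(\frac{x-c}{bh_i}\Big).
$$
Finally let $s=\lim s^{(k)}$.

Since $\Delta'=o(\Delta)$, we have $|r_k|\le C\epsilon_k$. For large $T_1$, all the exponents that occur are within $\theta$ of $s_0$. Both $f$ and $s$ are then continuous, and $f$ is a density with $|f-1|\le\alpha$.

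The function $r_k$ has Lipschitz constant at most $e^{2T_k}$. Let $|x-y|\le e^{-U}$, with $U\ge4$. The rounds with $4T_k\le U$ contribute $O(e^{-U/2})$ to $|s(x)-s(y)|$. If $k$ is the first remaining round, then by (5.12) the remaining rounds contribute at most
$$C\epsilon_k\le CV(T_k)/T_k\le CV(U)/U .$$
Thus $s\in\mathcal S(V)$.

**5.9. Smoothness of the density.** Fix $x\in(0,1)$. Let $Q_k(y)$ be the remainder of $u_k$ after subtracting its Taylor polynomial of degree $d$ at $x$. We first prove that
$$
|Q_k(y)|\le\{1+o(1)\}\,|y-x|^{s(x)}\qquad\text{for }|y-x|\le e^{-T/2}. \tag{5.13}
$$

By the Lipschitz bound, $s^{(k)}$ varies by $o(1/T)$ over the blocks meeting this range. Together with (5.12), this shows that the heights $a_W$ of step $i$ there are all asymptotic to
$$
a_i=h_i^{\,s(x)-r_k(x)-i\Delta}. \tag{5.14}
$$
These satisfy $a_{i+1}/a_i\le e^{-c\ell^3}$. With $v=|y-x|/h_i$, the contribution of step $i$ to $|Q_k(y)|$ is at most
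$$
Ca_i\min(v^{d+1},\,1+v^d)\le Ca_iv^{s'}\qquad\text{for every } s'\in[d,d+1]. \tag{5.15}
$$

Suppose first that all the terms $\chi$ in $r_k$ vanish at $x$. Then $r_k(x)=-(m+1)\Delta$, and so $a_i\le e^{-\ell^2/2}h_i^{s(x)}$ for every $i$. There are at most $e^\ell$ steps, so (5.15) gives (5.13).

Otherwise $|x-c|\le2bh_i$ for an active cell of some step $i$. Put
$$\bar s=s(x)-r_k(x)-i\Delta+(1-\xi)\Delta' .$$
Since $\bar s\ge s(x)$, it suffices to prove (5.13) with exponent $\bar s$. We consider the steps in four groups.

- For $i'<i$, we have $a_{i'}\le e^{-\ell^2/2}h_{i'}^{\bar s}$. By (5.15), these steps together contribute $o(|y-x|^{\bar s})$.
- The steps $i'>i$ vanish within $bh_i$ of $x$. Their total height is $O(e^{-c\ell^3}a_i)=o(h_i^{\bar s})$, so they also contribute $o(|y-x|^{\bar s})$.
- If $\xi=0$, step $i$ vanishes within $Dh_i$ of $x$. Its height is at most $Ch_i^{\bar s}D^{(1-\alpha)s_0+o(1)}=o\{(Dh_i)^{\bar s}\}$, so it too is negligible.
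- If $\xi=1$, the Taylor polynomial of step $i$ is $a_WP\{(y-c)/h_i\}$, and $a_i=h_i^{\bar s}$. Lemma 5.5 bounds the remainder by $\{1+o(1)\}|y-x|^{\bar s}$.

This proves (5.13).

Next, $a_i=h_i^{s(x)+o(1)}$ and $d<s(x)<d+1$. It follows that
$$
|Q_k(y)|\le e^{-cT_k}|y-x|^{s(x)}\qquad\text{unless } e^{-2T_k}\le|y-x|\le e^{-T_k/2}. \tag{5.16}
$$
Below this range, use the term $v^{d+1}$ in (5.15). Above it, bound the Taylor polynomial by $C\sum_ia_i(|y-x|/h_i)^d$, and bound $|u_k|$ by $Cme^{-(s_0-\theta)T}$.

The Taylor coefficients of $u_k$ are $O(e^{-cT_k})$, so the Taylor polynomials can be summed. The ranges excluded in (5.16) are disjoint, so each $y$ lies in at most one of them. For each fixed $k$, $Q_k(y)=o(|y-x|^{s(x)})$ as $y\to x$. Dominated convergence and (5.13) now give $L_{s(x)}(f,x)\le1$. This proves part (i) of Theorem 4.2, for small $\alpha$.

**5.10. The risk of an arbitrary estimator.** Let $X$ be uniform on $[0,1]$ and independent of the construction. A *hit* occurs at a step if $|X-c|\le bh_i$ for an active cell of that step.

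Condition on the earlier steps and on the block containing $X$. Suppose $X$ is not yet in an active core of the current round. Then it enters one with probability $\delta b/B$, and a hit occurs with one third of that probability. The conditional probability of a hit during the round is therefore at least $c\min(1,m\delta)$. By (5.12), there are almost surely infinitely many hits.

Consider a hit at $X=x$ in the block $W$. Write $a=a_W$ and $h=h_i$, and put
$$
\lambda^2=2(1-5\alpha)\gamma_0\log D,\qquad n=\lfloor\lambda^2/(a^2h)\rfloor,\qquad \rho^2=C_{s(x)}\{f(x)\ell_n/n\}^{\gamma(s(x))}.
$$
Here $\ell_n=\ell+O(1)$, $\lambda^2/n\sim h^{2s_W+1}$ and $s(x)=s_W+(1-\xi)\Delta'+o(1/T)$. Consequently
$$\rho\le\{1+O(\alpha)\}\,Aa\,h^{\{s(x)-s_W\}/\{2s(x)+1\}},$$
and so
$$
\rho\le\{1+O(\alpha)\}Aa\quad\text{if }\xi=1,\qquad \rho^2\le a^2D^{-(1-2\alpha)\gamma_0}\quad\text{if }\xi=0. \tag{5.17}
$$
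Call the hit a *success* if $E_f\{f_n^*(x)-f(x)\}^2\ge(1-\eta)\rho^2$.

Condition on $X=x$, on the mark of its cell, and on all coins and marks of blocks not contained in $W$. These include all variables from earlier steps. We show that, for small $\alpha$ and large $T$, success has conditional probability at least $1/4$.

*Reduction to one bump.* Under this conditioning,
$$
f=F+\xi\sum_{\text{marked cells of }W}a\,g\{(\cdot-c)/h\}+v .
$$
Here $F$ is a fixed density with $|F-1|\le\alpha$, and $v$ collects the later bumps inside $W$. The later bumps outside $W$ belong to $F$, because their presence and heights depend only on the conditioning variables.

We have $|v|\le e^{-c\ell^3}a$. Deleting $v$ changes the law of the sample, in total variation, by at most
$$
C\Big(n\int v^2\Big)^{1/2}\le C\lambda D^{1/2}e^{-c\ell^3}=o(1/D). \tag{5.18}
$$

We compare three laws for the sample. Let $P_0$ be its law under $F$. Let $P_1$ be its law when a bump is added in the cell of $x$ alone. Let $\bar P$ be the mixture in which, in addition, each other middle cell receives a bump independently with probability $\delta$.

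Let $\Lambda$ be the likelihood ratio, relative to $P_0$, for adding any one of these bumps. The bump has integral zero and height $o(1)$. A second-order expansion gives, for fixed $1<r\le2$,
$$
E_0\Lambda^r\le\exp\Big[\{1+o(1)\}\frac{r(r-1)\lambda^2}{2(1-\alpha)}\Big]\le D^{\,r(r-1)(1-4\alpha)\gamma_0+o(1)}. \tag{5.19}
$$

Bumps do not change the probabilities of the cells. Given the allocation of the observations to cells, the likelihood ratios of different cells are independent and have mean 1. The ratio $d\bar P/dP_1$ is the product of the factors $1+\delta(\Lambda-1)$ over the other middle cells.

Take $p=p(\gamma_0)$, and use the inequality $\{(1+z)^{1/2}-1\}^2\le|z|^p$, valid for $z\ge-1$. The squared Hellinger distance between $\bar P$ and $P_1$ is then at most
$$
2D\delta^p\max E_0\Lambda^p\le CD^{\,1-p\beta_0+p(p-1)(1-3\alpha)\gamma_0}=CD^{-3\alpha p(p-1)\gamma_0}\to0,
$$
by the first identity in (3.2).

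*The two cases.* Let $\mathcal E$ be the event $|f_n^*(x)-F(x)|\ge\alpha a$.

Suppose that $P_1(\mathcal E)\le\alpha$. Then $\bar P(\mathcal E)\le2\alpha$. By Markov's inequality and (5.18), with conditional probability at least $1/4$ we have both $\xi=1$ and $P_f(\mathcal E)\le5\alpha$. When $\xi=1$,
$$f(x)-F(x)\ge\{(1-\alpha)A-o(1)\}a .$$
The risk is then at least $\{1-O(\alpha)\}A^2a^2$. By (5.17) this is a success, provided $\alpha$ is small.

Suppose instead that $P_1(\mathcal E)>\alpha$. Hölder's inequality and (5.19), with $r=1+\alpha$, give
$$
P_0(\mathcal E)\ge\alpha^{r/(r-1)}(E_0\Lambda^r)^{-1/(r-1)}\ge D^{-(1-3\alpha)\gamma_0}.
$$
With conditional probability $1/2$ we have $\xi=0$, and then $|f(x)-F(x)|=o(a)$. By (5.18), the risk is at least $c\,a^2D^{-(1-3\alpha)\gamma_0}$. By (5.17) this exceeds $\rho^2$, and again we have a success.

*Conclusion.* Let $\mathcal G_k$ be generated by the coins and marks of the rounds before $k$, together with the first block of round $k$ that contains $X$. These $\sigma$-fields increase, and jointly they determine $(f,s,X)$.

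Apply the preceding bound to the first hit from round $k'\ge k$ onward. Given $\mathcal G_k$, a success in round $k'$ or later has probability at least $1/4$. Letting $k'\to\infty$, we obtain
$$P(\text{infinitely many successes}\mid\mathcal G_k)\ge\tfrac14\qquad\text{for every }k.$$
By Lévy's zero–one law, there are almost surely infinitely many successes. Their sample sizes tend to infinity, so (4.2) holds almost surely at $X$. Fubini's theorem gives part (ii) of Theorem 4.2. ∎
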